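# Unknown Simple Types in Multi-level Contextual Type Theory: Tower-Complete at Two Levels, Undecidable at Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-level contextual type theory was designed to describe incomplete proofs, and its type checking is decidable for any number of levels. We ask whether this uniformity survives when the statements to be proved are incomplete too. Given finitely many simple (non-dependent) contextual types containing type unknowns, the *completion problem* asks for an instantiation of the unknowns that makes them all inhabited.

With bound variables alone, the problem is in NEXPTIME. With meta-variables, it is TOWER-complete if the set of type constants is part of the input, and elementary for each fixed set. With meta²-variables, it is undecidable, already for one goal, one unknown and two type constants.

## 1 Introduction

During a proof we often want to use a lemma or an invariant before we know how to state it. Suppose we call the missing statement $X$ and are left with the goals

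$$a\to X,\qquad b\to X,\qquad X\to(a\to c)\to(b\to c)\to c .$$

No equation between types determines $X$. We have to find a type for which all three goals have proofs, such as $(a\to c)\to(b\to c)\to c$. Can a proof assistant always tell whether such a type exists?

Contextual type theory [9] provides bound variables, of level 0, and meta-variables, of level 1. Boespflug and Pientka [1] extend it to variables of every level and prove that type checking remains decidable. Their argument treats all levels alike, and their intended applications include incomplete proofs and reasoning about tactics. Their variables stand for terms only.

This paper determines how far decidability extends when goals may also contain unknown types. With dependent types, even inhabitation is undecidable at a single level, so we work with simple types. The signature consists of type constants and is part of the input. We prove the following.

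| Levels occurring in the goals | Completion problem |
|---|---|
| 0 | in NEXPTIME (Theorem 4) |
| 0, 1 | TOWER-complete; elementary for each fixed signature (Theorems 8 and 10) |
| 0, 1, 2, or more | $\Sigma^0_1$-complete, already with two constants, one unknown and one goal (Theorem 11) |

The limit of decidability therefore lies exactly at the step from two levels to three. Beyond it, no effective proof system derives exactly the admissible rules (Corollary 12). We do not claim that the bound in the first row is tight.

The main contribution is the middle row. Its two bounds have a common source: level 0 contributes an order whose height is bounded by the number of constants, and level 1 can quantify over a whole family of such orders. The last row adapts a method of Wolter and Zakharyaschev [17].

## 2 Language definition

### 2.1 Syntax

A signature $\Sigma$ is a finite nonempty set of type constants $a,b$. We take the non-dependent types of [1] and add unknowns $X,Z$.

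$$
\begin{array}{lrcl}
\text{Types} & A,B &::=& a \mid X \mid \Pi d.\,B\\
\text{Declarations} & d &::=& x^n{:}A[\Phi]\\
\text{Contexts} & \Phi,\Psi &::=& \cdot \mid \Phi,d
\end{array}
$$

Contexts are sorted by decreasing level. In $x^n{:}A[\Phi]$, the members of $\Phi$ have levels below $n$. Since no term occurs in a type, we ignore variable names.

A type is *closed* if it contains no unknown. A type of the form $\Pi d_1\ldots\Pi d_m.\,a$ has *head* $a$. A type *uses $k$ levels* if every declaration in it, at any depth, has level below $k$. We abbreviate $\Pi x^n{:}A[\cdot].B$ by $A\to_n B$, and $\to_0$ by $\to$.

### 2.2 Typing rules

Only the existence of terms matters here, so we erase terms from the bi-directional rules of [1]. Ambient contexts become sets, and merging becomes union. Chopping, written $\Psi|_n$, keeps the declarations of level at least $n$.

We write $\Psi\Rightarrow A$ if some neutral term synthesizes $A$, and $\Psi\Leftarrow A$ if some normal term checks against $A$. We write $\Psi\Leftarrow d$ if some contextual object can instantiate $d$.

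$$
\frac{x^n{:}A[\Phi]\in\Psi\qquad (\Psi\Leftarrow d\ \text{ or }\ d\in\Psi)\ \text{ for each } d\in\Phi}{\Psi\Rightarrow A}
\qquad
\frac{\Psi\Rightarrow\Pi d.B\qquad\Psi\Leftarrow d}{\Psi\Rightarrow B}
$$

$$
\frac{\Psi\Rightarrow a}{\Psi\Leftarrow a}
\qquad
\frac{\Psi\cup\{d\}\Leftarrow B}{\Psi\Leftarrow\Pi d.B}
\qquad
\frac{\Psi|_n\cup\Phi\Leftarrow A}{\Psi\Leftarrow x^n{:}A[\Phi]}
$$

Weakening holds by induction on derivations. A closed type $A$ is *inhabited* if $\emptyset\Leftarrow A$. A derivation of this judgment mentions only types and declarations occurring in $A$. There are exponentially many such judgments, so inhabitation is decidable in exponential time by saturation.

**Definition (Completion).** A *state* consists of a signature and finitely many types over it, called *goals*. A *solution* is a substitution $\sigma$ of closed types over the signature for the unknowns that makes every goal inhabited. $\mathrm{Comp}_k$ is the problem of deciding whether a state whose goals use $k$ levels has a solution.

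Goals with hypotheses are covered by abstracting the hypotheses with $\Pi$. Solutions may use any number of levels. Our proofs give the same classification if solutions are also restricted to $k$ levels.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$. TOWER is the class of problems decidable in time $\mathrm{tow}(e(n))$ for some elementary function $e$. Hardness for this class refers to elementary many-one reductions [13].

### 2.3 Properties

A *model* consists of a set $W$, possibly empty, preorders $R_0\subseteq R_1\subseteq\cdots$ on $W$, and a colouring $c:W\to 2^\Sigma$ that is monotone along $R_0$. Forcing of closed types and declarations is defined as follows, where $w\Vdash\Phi$ means that $w$ forces each member of $\Phi$.

- $w\Vdash a$ iff $a\in c(w)$.
- $w\Vdash\Pi d.B$ iff $wR_0v$ and $v\Vdash d$ imply $v\Vdash B$, for all $v$.
- $w\Vdash x^n{:}A[\Phi]$ iff $wR_nv$ and $v\Vdash\Phi$ imply $v\Vdash A$, for all $v$.

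Types persist along $R_0$, and declarations of level $n$ persist along $R_n$. In particular, $A$ and $x^0{:}A[\cdot]$ are forced at the same points. We write $[\![A]\!]$ for the set of these points.

Write $wSv$ if $wR_0v$ and $w\ne v$. A point $w$ is *$a$-maximal* if $a\notin c(w)$ but $a\in c(v)$ whenever $wSv$. Let $M_a$ be the set of these points. A model is *reduced* if $W=\bigcup_a M_a$. In a reduced model, colours increase strictly along $S$, so $S$ is a strict partial order of bounded height.

**Lemma 1 (Maximal witnesses).** *Suppose $R_0$ is a partial order without infinite ascending chains. Then $w$ fails to force $x^n{:}(\Pi d_1\ldots\Pi d_m.a)[\Phi]$ iff some $v\in M_a$ with $wR_nv$ forces $\Phi,d_1,\ldots,d_m$. In particular, a closed type with head $a$ is forced at $w$ iff it is forced at all $v\in M_a$ with $wR_0v$.*

*Proof.* Unfold the definition and use persistence. Failure means that some $v$ with $wR_nv$ forces $\Phi,d_1,\ldots,d_m$ and has $a\notin c(v)$. Move up from $v$ along $R_0$ to a point that is maximal among those lacking $a$. The declarations persist. The last assertion follows from the case $n=0$. ∎

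**Lemma 2 (Soundness and completeness).** *An inhabited type is forced everywhere in every model. A closed type forced everywhere in every finite reduced model is inhabited.*

*Proof.* For soundness, an induction on derivations shows that a point forcing the context forces the conclusion. For the last rule, note that $\Psi|_n$ persists along $R_n$.

For completeness, let $A_0$ be uninhabited. Take as points all sets of declarations occurring in $A_0$. Put $\Gamma R_n\Delta$ iff $\Gamma|_n\subseteq\Delta$, and $c(\Gamma)=\{a:\Gamma\Rightarrow a\}$. We prove four claims by simultaneous induction on the types and declarations in $A_0$.

1. If $\Gamma\Rightarrow A$, then $\Gamma\Vdash A$.
2. If $\Gamma\Vdash A$, then $\Gamma\Leftarrow A$.
3. If $d\in\Gamma$, then $\Gamma\Vdash d$.
4. If $\Gamma\Vdash d$, then $\Gamma\Leftarrow d$.

Constants are immediate. Let $A=\Pi d.B$. For (1), suppose $\Delta\supseteq\Gamma$ forces $d$. Then (4), weakening and application give $\Delta\Rightarrow B$, so $\Delta\Vdash B$. For (2), the point $\Gamma\cup\{d\}$ forces $d$ by (3), and hence forces $B$. Apply (2) and abstraction.

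Let $d=x^n{:}A[\Phi]$. For (3), suppose $\Gamma R_n\Delta$ and $\Delta\Vdash\Phi$. Then $d\in\Delta$, so (4) and the variable rule give $\Delta\Rightarrow A$, and (1) applies. For (4), the $R_n$-successor $\Gamma|_n\cup\Phi$ forces $\Phi$ by (3), and hence forces $A$. Apply (2) and the last rule.

By (2), $A_0$ fails at $\emptyset$. By Lemma 1, it fails at a point of $\bigcup_aM_a$. Restrict the model to this union. Every point lacking $a$ lies below an $a$-maximal point, so the restriction has the same sets $M_a$ and is reduced. Lemma 1 and induction on declarations show that forcing is unchanged at the remaining points. ∎

### 2.4 Modal formulas

Types offer neither negation nor disjunction. At maximal points, however, they express all of classical modal logic.

*Formulas* are built from constants and unknowns using $\neg$, $\wedge$, $\Diamond_S$, and $\Diamond_n$ for $n\ge1$. The other connectives, including implication $\supset$ and the boxes, are abbreviations. Given an *assignment* of subsets of $W$ to the unknowns, formulas are read classically, with the diamonds ranging over $S$ and $R_n$. A formula is *closed* if it has no unknowns, and it *uses $k$ levels* if $\Diamond_n$ occurs only for $n<k$. The set $M_a$ is defined by

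$$m_a=\neg a\wedge\Box_Sa .$$

**Lemma 3 (Definability).** *From a formula $\varphi$ using $k\ge1$ levels and a constant $a$, one can compute in exponential time a type $\varphi^a$ with head $a$, using $k$ levels, with the following property. For every substitution $\sigma$ of closed types, every reduced model and every $w\in M_a$,*

$$w\Vdash\sigma(\varphi^a)\quad\text{iff}\quad\varphi\text{ holds at }w\text{ under the assignment }X\mapsto[\![\sigma X]\!].$$

*Proof.* Let $\Sigma=\{b_1,\ldots,b_r\}$, and write $\neg_aA$ for $A\to a$. With $q$ ranging over constants and unknowns, define

$$
\begin{aligned}
q^a&=\neg_a\neg_aq, \qquad (\neg\varphi)^a=\neg_a\varphi^a,\qquad(\varphi\wedge\psi)^a=\neg_a(\varphi^a\to\psi^a\to a),\\
(\Diamond_n\varphi)^a&=(\neg_{b_1}\varphi^{b_1})\to_n\cdots\to_n(\neg_{b_r}\varphi^{b_r})\to_na,\\
(\Diamond_S\varphi)^a&=(a\to\neg_{b_1}\varphi^{b_1})\to\cdots\to(a\to\neg_{b_r}\varphi^{b_r})\to a .
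\end{aligned}
$$

We argue by induction, leaving $\sigma$ implicit. The only $a$-maximal $R_0$-successor of $w$ is $w$ itself. By Lemma 1, $w$ forces $\Pi d_1\ldots\Pi d_m.a$ iff some $d_i$ fails at $w$. This settles the first three cases.

By Lemma 1 and induction, $x^n{:}(\neg_b\varphi^b)[\cdot]$ fails at $w$ iff $\varphi$ holds at some $v\in M_b$ with $wR_nv$. The sets $M_b$ cover the model, which settles the fourth case.

Likewise, $a\to\neg_b\varphi^b$ fails at $w$ iff $\varphi$ holds at some $v\in M_b$ with $wR_0v$ and $a\in c(v)$. As $w\in M_a$, the last two conditions say exactly that $wSv$. ∎

Fix a class of models. Suppose a function into a fixed finite set is given on each of them. Call this function *definable* if each fibre is defined by one closed formula throughout the class. The colouring is definable, and so is any function of finitely many definable functions. If $g$ is definable, so are $w\mapsto g(S[w])$ and $w\mapsto g(R_n[w])$, where $S[w]$ and $R_n[w]$ are the successor sets.

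If colours increase strictly along $S$, definable functions are also closed under recursions

$$g(w)=H\bigl(g_0(w),\,g(S[w])\bigr),$$

because $|\Sigma|+1$ unfoldings suffice. We treat "undefined" as an extra value.

## 3 Deciding completion

### 3.1 Bound variables

At one level, models can be built one point at a time, and the usual extension method for intuitionistic logic [12] applies.

**Theorem 4 (One level).** *$\mathrm{Comp}_1$ is in NEXPTIME. Every solvable instance has a solution using one level.*

*Proof.* Let $F$ consist of $\Sigma$ and all types occurring in the goals. Guess a map $\eta$ from unknowns to constants and a family $\mathcal T\subseteq2^F$. Check that $\mathcal T$ contains $F$, that it is closed under intersection, and that each member contains the goals. Check also that for every $t\in\mathcal T$ and $c\subsetneq t\cap\Sigma$ there is $t'=f(t,c)\in\mathcal T$ such that:

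- $t'\cap\Sigma=c$;
- for $A\to B\in F$, we have $A\to B\in t'$ iff $A\to B\in t$ and ($A\notin t'$ or $B\in t'$);
- if $\eta(X)\in c$, then $X\in t'$;
- if $\eta(X)\notin t$, then $X\in t'$ iff $X\in t$.

This takes exponential time.

Suppose $\sigma$ is a solution, and let $\eta(X)$ be the head of $\sigma X$. Consider finite models in which all $R_n$ are the same partial order. For each, put into $\mathcal T$ the set of $A\in F$ such that $\sigma A$ is forced everywhere. The empty model gives $F$, disjoint unions give intersections, and soundness gives the goals. Adding a least point of colour $c$ gives $t'$. The last two conditions follow from Lemma 1.

Conversely, suppose the checks succeed. On finite reduced models define

$$\lambda(w)=f\Bigl(\bigcap_{wSv}\lambda(v),\ c(w)\Bigr),$$

where the empty intersection is $F$. The required strict inclusion of colours holds because $w$ is maximal for some constant. A closed formula $\theta_X$ using one level defines $\{w:X\in\lambda(w)\}$. Put $\sigma X=\theta_X^{\eta(X)}$.

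We claim that $w\Vdash\sigma A$ iff $A\in\lambda(w)$. Use induction along $S$, and then on $A$. Constants and arrows follow from the first two conditions. For an unknown $X$, use the third condition if $\eta(X)\in c(w)$, and Lemma 3 if $w\in M_{\eta(X)}$. In the remaining case, use the fourth condition and Lemma 1. By Lemma 2, $\sigma$ is a solution. ∎

### 3.2 Meta-variables

At two levels, $R_1$ may have clusters of mutually accessible points, and $S$ may run both inside a cluster and out of it. It is convenient to drop the transitivity of $S$.

A *structure* is a finite set $W$ with a colouring $c$, a preorder $R$ and a relation $S\subseteq R$ such that $wSv$ implies $c(w)\subsetneq c(v)$. In this subsection formulas use two levels, and $\Diamond=\Diamond_1$ ranges over $R$.

A structure determines a model, with $R_0=S^*$ and $R_n=R$ for $n\ge1$. The formula $m_a$ still defines $M_a$, and $\Box_0\varphi=\bigwedge_{0\le j\le|\Sigma|}\Box_S^j\varphi$ quantifies over $R_0$. Forcing in this model is therefore expressed by the following translation:

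$$a^\circ=a,\qquad X^\circ=X,\qquad(\Pi d.B)^\circ=\Box_0(d^\circ\supset B^\circ),$$

$$(x^n{:}A[\Phi])^\circ=\Box_{\min(n,1)}\Bigl(\bigwedge_{d\in\Phi}d^\circ\supset A^\circ\Bigr).$$

Call $\varphi$ *unifiable* if there are closed formulas $\theta_X$ such that $\varphi[\theta]$ holds everywhere in every structure. Given a state and a map $\eta$ from its unknowns to constants, put

$$\varphi_\eta=\bigwedge_{G\text{ a goal}}G^\circ\ \wedge\ \bigwedge_X\bigl(X\leftrightarrow\Box_0(m_{\eta(X)}\supset X)\bigr).$$

**Lemma 5 (Modal reformulation).** *A state using two levels is solvable iff some $\varphi_\eta$ is unifiable. In that case it has a solution using two levels.*

*Proof.* Given a solution $\sigma$, let $\eta(X)$ be the head of $\sigma X$, and put $\theta_X=(\sigma X)^\circ$. Soundness and Lemma 1 show that $\varphi_\eta[\theta]$ holds everywhere.

Conversely, given $\eta$ and $\theta$, put $\sigma X=\theta_X^{\eta(X)}$. A finite reduced model is a structure, with $R=R_1$. In it, $[\![\sigma X]\!]$ and the set defined by $\theta_X$ agree on $M_{\eta(X)}$ by Lemma 3. Both satisfy the equivalence for $X$ in $\varphi_\eta$, so they are equal. Thus every instantiated goal is forced everywhere, and Lemma 2 applies. ∎

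**Profiles.** Fix a formula $\varphi$, and let $F$ consist of $\Sigma$ and the subformulas of $\varphi$. A *profile* $t$ is, inductively, a subset of $F$ together with a set $\mathrm{succ}(t)$ of profiles. We write $\psi\in t$ for membership in the subset, and call the set of constants in $t$ its *colour*. We require that:

- membership respects $\neg$ and $\wedge$;
- for $\Diamond_S\psi\in F$, we have $\Diamond_S\psi\in t$ iff $\psi$ belongs to some member of $\mathrm{succ}(t)$;
- the members of $\mathrm{succ}(t)$ have strictly larger colours than $t$.

The set $T$ of profiles is finite. A profile $t$ *fits* $B\subseteq T$ if, for every $\Diamond\psi\in F$, we have $\Diamond\psi\in t$ iff $\psi$ belongs to some member of $B$.

A labelling $\lambda$ of an $R$-closed set of points by profiles is *coherent* if each $\lambda(w)$ has colour $c(w)$, has successor set $\lambda(S[w])$, and fits $\lambda(R[w])$.

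Every assignment on a structure gives a coherent labelling, which records the formulas true at each point. Conversely, let $\lambda$ be coherent on $W$ and assign $\{w:X\in\lambda(w)\}$ to $X$. Induction on $\psi\in F$ shows that $\psi$ holds at $w$ iff $\psi\in\lambda(w)$. So it suffices to find a *definable* coherent labelling of all structures in which every label contains $\varphi$.

**Certificates.** Labelling one cluster after another need not give a definable result, since the number of clusters is unbounded. We shall instead apply one local rule for as long as possible. When the rule fails, we insist on introducing a new profile. This can happen only $|T|$ times along $R$.

Let $B\subseteq T$.

- A *shape over $B$* is, inductively, a triple $(c,U,V)$. Here $c$ is a colour, $U\subseteq B$, and $V$ is a set of shapes over $B$. All members of $U$ and $V$ have colours strictly larger than $c$.
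- A *cluster over $B$* is a nonempty set $\pi$ of such shapes in which $(c,U,V)\in\pi$ implies $V\subseteq\pi$.
- A *rule for $B$* is a partial function $f$ on pairs $(c,U)$ with $U\subseteq B$. When defined, $f(c,U)$ belongs to $B$, has colour $c$ and successor set $U$, and fits $B$. We extend it to a partial function on shapes by $\hat f(c,U,V)=f(c,U\cup\hat f(V))$, which is undefined unless $\hat f$ is defined on all of $V$.
- An *exit* for a cluster $\pi$ is a map $e:\pi\to T$ with $e(\pi)\not\subseteq B$. Each $e(c,U,V)$ must have colour $c$ and successor set $U\cup e(V)$, and must fit $B\cup e(\pi)$.

A *certificate* is a family $\mathcal B\subseteq2^T$, with a rule $f_B$ for each $B\in\mathcal B$, such that:

1. $\mathcal B$ contains $\emptyset$ and is closed under union.
2. If $t\in B\in\mathcal B$, then $\varphi\in t$.
3. For $B\in\mathcal B$, every cluster $\pi$ over $B$ on which $\hat f_B$ is not total has an exit $e$ with $B\cup e(\pi)\in\mathcal B$.

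**Lemma 6 (Extracting a certificate).** *If $\varphi$ is unifiable, it has a certificate.*

*Proof.* A unifier $\theta$ gives an assignment on every structure, and hence a profile $\tau(w)$ for every point. Let $\mathcal B$ consist of the sets $\tau(W)$. Condition (1) follows from the empty structure and disjoint unions, and (2) holds because $\theta$ is a unifier.

Define *fine profiles* as we defined profiles, but for the closed formula $\varphi[\theta]$. A fine profile $q$ determines a profile $\bar q$: put $\psi\in\bar q$ iff $\psi[\theta]\in q$, and treat the successors recursively. If $q$ is the fine profile of $w$, then $\bar q=\tau(w)$.

Fix $B\in\mathcal B$. Among the structures $Y$ with $\tau(Y)=B$, choose one whose set $Q$ of fine profiles is maximal under inclusion. Since $\varphi[\theta]$ has no unknowns, induction on its subformulas gives:

> (†) A fine profile that fits $Q$ is determined by its colour and its successor set.

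For each $t\in B$ we choose a representative $r(t)\in Q$ with $\overline{r(t)}=t$. We proceed by induction on $t$, noting that $\mathrm{succ}(t)\subseteq B$.

Call $t$ *regular* if some $q\in Q$ fits $Q$ and satisfies $\bar q=t$ and $\mathrm{succ}(q)=r(\mathrm{succ}(t))$. Such a $q$ is unique by (†), and we put $r(t)=q$. If $t$ is not regular, choose any representative.

For each regular $t$, of colour $c$, put $f_B(c,\mathrm{succ}(t))=t$. Leave $f_B$ undefined elsewhere. By (†), two regular profiles with the same colour and successor set are equal, so $f_B$ is well defined. A regular $t$ fits $B$ because $r(t)$ fits $Q$. Hence $f_B$ is a rule.

To prove (3), let $\pi$ be a cluster over $B$. Form a structure $Y'$ by adding the members of $\pi$ to $Y$ as new points. Each new point is $R$-related to every point of $Y'$. The point $(c,U,V)$ has colour $c$. Its $S$-successors are the members of $V$ and, for each $u\in U$, one point of $Y$ with fine profile $r(u)$.

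Profiles and fine profiles in $Y$ are unchanged. Let $e$ be the restriction of $\tau$ to $\pi$. Then $B\cup e(\pi)=\tau(Y')\in\mathcal B$, and $e$ is an exit unless $e(\pi)\subseteq B$.

Suppose $e(\pi)\subseteq B$. By maximality, the set of fine profiles of $Y'$ is $Q$. We show by induction on $s=(c,U,V)\in\pi$ that $s$ has fine profile $r(e(s))$ and that $\hat f_B(s)=e(s)$.

Let $q$ be the fine profile of $s$. It belongs to $Q$, satisfies $\bar q=e(s)$, and fits $Q$ because $R[s]=Y'$. By induction,

$$\mathrm{succ}(q)=r(U)\cup r(e(V))=r(\mathrm{succ}(e(s))).$$

So $e(s)$ is regular, $r(e(s))=q$, and $\hat f_B(s)=f_B(c,U\cup e(V))=e(s)$. Thus $\hat f_B$ is total on $\pi$, which proves (3). ∎

**Lemma 7 (Executing a certificate).** *If $\varphi$ has a certificate, it is unifiable.*

*Proof.* Fix an exit $e_{B,\pi}$ for each case of condition (3). In every structure we construct $R$-closed sets $\emptyset=D_0\subseteq D_1\subseteq\cdots$ and a labelling $\lambda$, which is extended at each stage. Write $B_i(w)=\lambda(R[w]\cap D_i)$. We maintain two invariants:

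- (a) $\lambda$ is coherent on $D_i$, and $\lambda(R[w])\in\mathcal B$ for $w\in D_i$.
- (b) $|B_i(w)|\ge i$ for $w\notin D_i$.

By (a) and condition (1), $B_i(w)\in\mathcal B$ for every $w$. Let

$$E=\{w\notin D_i:|B_i(w)|=i\}.$$

The set $B_i(w)$ can only shrink along $R$. So for $w\in E$, invariant (b) shows that every $v\in R[w]\setminus D_i$ lies in $E$ and has $B_i(v)=B_i(w)$.

*Applying the rule.* Define a partial labelling $\mu$ by $\mu=\lambda$ on $D_i$ and, for $w\in E$,

$$\mu(w)=f_{B_i(w)}\bigl(c(w),\mu(S[w])\bigr).$$

This is undefined unless $\mu$ is defined on all of $S[w]$. Let $D'$ consist of $D_i$ and those $w\in E$ for which $\mu$ is defined on all of $R[w]$. This set is $R$-closed. Extend $\lambda$ to it by $\mu$.

A rule for $B$ takes its values in $B$, so $\lambda(R[w]\cap D')=B_i(w)$ for all $w\in E$. The definition of a rule now gives (a) on $D'$.

*Taking exits.* For $w\in E\setminus D'$, define

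$$s(w)=\bigl(c(w),\ \lambda(S[w]\cap D'),\ s(S[w]\setminus D')\bigr),\qquad\pi(w)=s(R[w]\setminus D').$$

Then $\pi(w)$ is a cluster over $B=B_i(w)$. Induction along $S$ shows that $\hat f_B(s(w))$ and $\mu(w)$ are equal or both undefined. Since $w\notin D'$, the map $\mu$ is undefined at some point of $R[w]\setminus D'$. Hence $\hat f_B$ is not total on $\pi(w)$, and $e_{B,\pi(w)}$ exists.

Call $w\in E\setminus D'$ *final* if $\pi(v)=\pi(w)$ for all $v\in R[w]\setminus D'$. Since $\pi$ can only shrink along $R$, every point of $E\setminus D'$ has a final $R$-successor. The $R$-successors of a final point lie in $D'$ or are final with the same $B$ and $\pi$.

Let $D_{i+1}$ consist of $D'$ and the final points. For a final $w$, put $\lambda(w)=e(s(w))$, where $e=e_{B,\pi(w)}$. Then

$$\lambda(R[w])=B\cup e(\pi(w))\in\mathcal B,$$

and the definition of an exit gives (a).

For (b), let $w\notin D_{i+1}$. If $w\notin E$, then already $|B_i(w)|>i$. Otherwise $w$ has a final successor $v$, and $B_{i+1}(w)\supseteq\lambda(R[v])\supsetneq B_i(w)$.

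By (b), $D_{|T|+1}=W$. By (a) and condition (2), every label contains $\varphi$. Each stage uses only functions into fixed finite sets, images of $S[w]$ and $R[w]$, and recursion along $S$. The number of stages is independent of the structure. The closure properties of Section 2.4 apply equally to structures, so $\lambda$ is definable. ∎

**Theorem 8 (Decidability at two levels).** *$\mathrm{Comp}_2$ is in TOWER, and is elementary for each fixed signature.*

*Proof.* By Lemmas 5–7, it suffices to search for a certificate for each $\varphi_\eta$. Profiles and shapes have nesting depth at most $|\Sigma|+1$. Their numbers are therefore bounded by $O(|\Sigma|)$ iterated exponentials of the input size. Enumerating all families, rules, clusters and exits adds a constant number of exponentials. ∎

## 4 Lower bounds

### 4.1 Merging instances

Both lower bounds use a goal expressing that a schematic hypothesis $\gamma$ is contradictory. A refutation may need many instances of $\gamma$, while a solution supplies only one. Following [17], we let that instance select the first of the many that fails.

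A formula is *guarded* if each unknown $X$ occurs only in subformulas $m_{\eta(X)}\wedge X$, for a constant $\eta(X)$ depending only on $X$. A model is *$n$-flat* if it is nonempty and $R_n=W\times W$.

**Lemma 9 (Merging instances).** *Let $n\ge1$. Let $\gamma$ be a guarded Boolean combination of formulas $\Diamond_n\psi$, using $n+1$ levels, and let $G=(\neg\Box_n\gamma)^a$.*

1. *Let $\nu_1,\ldots,\nu_m$ substitute closed formulas using $n+1$ levels for the unknowns. If no finite reduced $n$-flat model satisfies all the $\gamma[\nu_j]$, then $G$ has a solution using $n+1$ levels.*
2. *If $\gamma$ holds everywhere, under every assignment, in some reduced model with $M_a\ne\emptyset$, then $G$ has no solution.*

*Proof.* For (1), put

$$\delta_j=\neg\gamma[\nu_j]\wedge\bigwedge_{i<j}\gamma[\nu_i],\qquad\theta_X=\bigvee_j\bigl(\delta_j\wedge\nu_j(X)\bigr).$$

Let $w$ be a point of a finite reduced model. Choose $v\in R_n[w]$ with $C=R_n[v]$ as small as possible. The set $C$ is closed under $R_0,\ldots,R_n$. Restriction to $C$ therefore preserves the truth of our formulas, and it gives a reduced $n$-flat model.

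Each $\gamma[\nu_j]$ has a constant truth value on $C$. So exactly one $\delta_j$ holds there, and it holds throughout $C$. Thus $\theta$ agrees with $\nu_j$ on $C$, and $\gamma[\theta]$ fails at $v$. This proves $\neg\Box_n\gamma[\theta]$ at $w$.

Put $\sigma X=\theta_X^{\eta(X)}$. By Lemma 3 and guardedness, $\neg\Box_n\gamma$ holds everywhere under $X\mapsto[\![\sigma X]\!]$. By Lemma 3 again, $\sigma G$ is forced on $M_a$. It is then forced everywhere by Lemma 1, and inhabited by Lemma 2.

For (2), Lemma 3 shows that every $\sigma G$ fails on $M_a$ in the given model. Apply soundness. ∎

### 4.2 Meta-variables

**Theorem 10 (Two levels).** *$\mathrm{Comp}_2$ is TOWER-complete. Hardness holds for a single goal, with the signature part of the input.*

*Proof.* Membership is Theorem 8. For hardness we start from the following problem: given a relational first-order sentence $\psi$ with equality, and $h\ge1$ in unary, does $\psi$ have a model of cardinality $\mathrm{tow}(h)$?

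This problem is TOWER-hard by the standard encoding of computations in finite structures [7, Chapter 9]. That encoding turns a machine and an input $x$ into a sentence having a model of size $N>|x|$ iff the machine accepts $x$ in fewer than $N$ steps. TOWER is closed under complement, so it suffices to construct a goal that is solvable iff $\psi$ has *no* model of size $\mathrm{tow}(h)$.

We may assume that $\psi=\forall x_1\ldots x_k.\,\beta$, where $\beta$ is a Boolean combination of expressions

$$x_i=x_j,\qquad\rho(\vec x),\qquad\exists y.\,\rho(\vec x,y).$$

To reach this form, write all quantifiers using $\exists$ and work from the inside out. Replace each $\exists y.\chi(\vec x,y)$ by $\exists y.\rho(\vec x,y)$ for a fresh $\rho$, and add the universal closure of $\rho(\vec x,y)\leftrightarrow\chi$ as a conjunct. This preserves the cardinalities of models.

*Sorts.* Introduce sorts $N_0,\ldots,N_h$ and a sort $\rho$ for each relation symbol. Introduce further sorts called *links*, each with a source and a target:

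- $\mathit{in}_i$ and $\mathit{out}_i$, from $N_{i+1}$ to $N_i$, for $i<h$;
- $\rho.q$, from $\rho$ to $N_h$, for each argument position $q$ of $\rho$.

Number all sorts $1,\ldots,r$, starting with $N_0$, so that each link comes after its target and before its source. Let $\Sigma=\{o_1,\ldots,o_r\}$. We identify sort number $j$ with the formula $m_{o_j}\wedge\bigwedge_{i>j}o_i$. For a link $\ell$ with target $N$, put

$$\langle\ell\rangle\varphi=\Diamond_S\bigl(\ell\wedge\Diamond_S(N\wedge\varphi)\bigr),\qquad[\ell]\varphi=\neg\langle\ell\rangle\neg\varphi .$$

*The goal.* Take an unknown $Z_i$ of sort $N_i$ for each $i<h$, and unknowns $X_1,\ldots,X_k$ of sort $N_{h-1}$. Every occurrence of an unknown of sort number $j$ carries the guard $m_{o_j}$, which we leave implicit. Define

$$\mathrm{name}_{i+1}(\varphi)=N_{i+1}\wedge[\mathit{in}_i]\varphi\wedge[\mathit{out}_i]\neg\varphi,$$

$$z_0=N_0,\qquad z_{i+1}=\mathrm{name}_{i+1}(Z_i),\qquad\xi_j=\mathrm{name}_h(X_j).$$

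Let $\gamma$ be the conjunction of the following formulas.

- **(A)** $\Diamond_1z_i$, for $i\le h$.
- **(B)** $\Box_1\bigl(N_{i+1}\supset(\langle\mathit{in}_i\rangle z_i\leftrightarrow\neg\langle\mathit{out}_i\rangle z_i)\bigr)$, for $i<h$.
- **(C)** The formula obtained from $\beta$ by the replacements

$$
\begin{aligned}
x_i=x_j&\ \mapsto\ \Diamond_1(\xi_i\wedge\xi_j),\\
\rho(x_{j_1},\ldots,x_{j_p})&\ \mapsto\ \Diamond_1\Bigl(\rho\wedge\bigwedge_{q\le p}\langle\rho.q\rangle\xi_{j_q}\Bigr),\\
\exists y.\rho(x_{j_1},\ldots,x_{j_p},y)&\ \mapsto\ \Diamond_1\Bigl(\rho\wedge\bigwedge_{q\le p}\langle\rho.q\rangle\xi_{j_q}\wedge\langle\rho.(p{+}1)\rangle\top\Bigr).
\end{aligned}
$$

The goal $G=(\neg\Box_1\gamma)^{o_1}$ uses two levels and is computable in exponential time. Let $V_0=\{\emptyset\}$ and $V_{i+1}=2^{V_i}$, so that $|V_h|=\mathrm{tow}(h)$.

*Suppose $\psi$ has a model on $V_h$.* We build a reduced model whose points are tagged by their sorts. The points of sort $N_i$ are the elements of $V_i$, and those of sort $\rho$ are the tuples in $\rho$. The points of a link sort are the following pairs $(w,v)$ of a source point and a target point:

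- for $\mathit{in}_i$, those with $v\in w$;
- for $\mathit{out}_i$, those with $v\notin w$;
- for $\rho.q$, those where $v$ is the $q$-th component of $w$.

Let $R_0$ be the preorder generated by the edges from $w$ to $(w,v)$ and from $(w,v)$ to $v$. Let the other $R_n$ be universal. Give points of sort number $j$ the colour $\{o_i:i>j\}$.

Edges strictly decrease sort numbers. Hence the model is reduced, and each sort formula defines its own sort. For the same reason, at a point $w$ of the source sort of $\ell$, the modality $\langle\ell\rangle$ ranges over exactly those $v$ for which $(w,v)$ is a point of sort $\ell$.

Under any assignment, $\mathrm{name}_{i+1}(\varphi)$ holds at exactly one point, namely the set of elements of $V_i$ satisfying $\varphi$. So each $z_i$ and $\xi_j$ defines a singleton. This gives (A) and (B), and (C) follows from $\psi$. By Lemma 9(2), $G$ has no solution.

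*Suppose $\psi$ has no model on $V_h$.* For $u\in V_i$, define closed formulas $\varepsilon_{i,u}$ by

$$\varepsilon_{0,\emptyset}=N_0,\qquad\varepsilon_{i+1,u}=\mathrm{name}_{i+1}\Bigl(\bigvee_{v\in u}\varepsilon_{i,v}\Bigr).$$

Consider the finitely many instances of $\gamma$ that replace each unknown of sort $N_i$ by $\bigvee_{v\in u}\varepsilon_{i,v}$ for some $u\in V_{i+1}$. These formulas imply their guards. Thus, up to equivalence, $z_i$ ranges over all the $\varepsilon_{i,u}$, and the $\xi_j$ range independently over all the $\varepsilon_{h,u}$.

Assume that all these instances hold in a reduced 1-flat model. We show by induction on $i$ that the formulas $\varepsilon_{i,u}$ partition the sort $N_i$ into nonempty sets. Nonemptiness is (A), which also settles $i=0$. For $w$ of sort $N_{i+1}$, put

$$u_w=\{v\in V_i:\langle\mathit{in}_i\rangle\varepsilon_{i,v}\text{ holds at }w\}.$$

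By (B), the corresponding set for $\mathit{out}_i$ is $V_i\setminus u_w$. By the induction hypothesis, $\varepsilon_{i+1,u}$ holds at $w$ iff $u_w\subseteq u$ and $V_i\setminus u_w\subseteq V_i\setminus u$. This says that $u=u_w$, as required.

Interpret each relation $\rho$ on $V_h$ by the tuples $\vec u$ for which some point of sort $\rho$ satisfies every $\langle\rho.q\rangle\varepsilon_{h,u_q}$. The partition property shows that each replacement in (C) has the truth value of the expression it replaces. The instances of (C) therefore give a model of $\psi$ on $V_h$, a contradiction. By Lemma 9(1), $G$ has a solution. ∎

### 4.3 Meta²-variables

With a third level, $R_2$ can take over the task of merging instances. This frees $R_1$, whose height is unbounded, to represent counters.

**Theorem 11 (Three levels).** *For every $k\ge3$, $\mathrm{Comp}_k$ is $\Sigma^0_1$-complete. Hardness holds for $\Sigma=\{o,p\}$, one unknown and one goal.*

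*Proof.* Solutions can be enumerated and checked. For hardness we use reachability for two-counter machines, which is $\Sigma^0_1$-complete [8].

A configuration is a triple $(n_1,n_2,n_3)\in\mathbb N^3$, where $n_3$ is the control state. A machine is a finite set of instructions $(t_1,t_2,q)\leadsto(t_1',t_2',q')$ with $q,q'\in\mathbb N$. Each pair $(t_i,t_i')$ is one of

$$(0,0),\qquad(x_i,x_i),\qquad(x_i,x_i+1),\qquad(x_i+1,x_i).$$

We ask whether a configuration $C_1$ is reachable from a configuration $C_0$.

*The goal.* Write $\Diamond,\Box$ for $\Diamond_1,\Box_1$, and put

$$\kappa_1=\Diamond\Box p,\qquad\kappa_2=\Diamond\Box\neg p,\qquad\kappa_3=\Diamond\Box(\Diamond p\wedge\Diamond\neg p),$$

$$\chi_1=m_o\wedge\kappa_1\wedge\neg\kappa_2,\qquad\chi_2=m_o\wedge\neg\kappa_1\wedge\kappa_2,\qquad\chi_3=m_o\wedge\kappa_1\wedge\kappa_2\wedge\neg\kappa_3,$$

$$\mathsf s_i\varphi=\Diamond\bigl(\chi_i\wedge p\wedge\Diamond(\chi_i\wedge\neg p\wedge\varphi)\bigr),\qquad\mathrm{cf}(\varphi_1,\varphi_2,\varphi_3)=\Diamond_2\bigwedge_{i=1}^3(\mathsf s_i\varphi_i\wedge\neg\mathsf s_i\mathsf s_i\varphi_i).$$

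In position $i$ of a triple, read a number $n$ as $\mathsf s_i^n\top$, the variable $x_i$ as $m_o\wedge X$, and $x_i+1$ as $\mathsf s_i(m_o\wedge X)$. Define

$$\gamma=\mathrm{cf}(C_0)\wedge\neg\mathrm{cf}(C_1)\wedge\bigwedge_{l\leadsto l'}\bigl(\mathrm{cf}(l)\supset\mathrm{cf}(l')\bigr),\qquad G=(\neg\Box_2\gamma)^o .$$

*Suppose $C_1$ is reachable,* by a run with counter values at most $K$. For $j_1,j_2\le K$, consider the instance

$$X\mapsto(\chi_1\wedge\mathsf s_1^{j_1}\top)\vee(\chi_2\wedge\mathsf s_2^{j_2}\top).$$

The formulas $\chi_1$ and $\chi_2$ are incompatible, and both imply $m_o$. So for $i=1,2$, this instance makes $\mathsf s_i(m_o\wedge X)$ equivalent to $\mathsf s_i^{j_i+1}\top$. Every occurrence of $X$ in $\gamma$ lies in such a subformula.

The instances therefore imply $\mathrm{cf}(C)\supset\mathrm{cf}(C')$ for every step from $C$ to $C'$ in the run. Together with $\mathrm{cf}(C_0)$ and $\neg\mathrm{cf}(C_1)$, this is contradictory. By Lemma 9(1), $G$ has a solution.

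*Suppose $C_1$ is not reachable.* Take as points three chains $(i,j)$ with $1\le i\le3$ and $j\in\mathbb N$, three further points $t,u,u'$, and all configurations reachable from $C_0$. Let $o$ hold nowhere. Let $p$ hold exactly at $t$, at $u$, and at the points $(i,j)$ with $j$ odd.

Let $R_0$ be equality, and let $R_n$ be universal for $n\ge2$. Let $R_1$ be the preorder generated by edges:

- from $(i,j+1)$ to $(i,j)$;
- from $(1,0)$ to $t$, and from $(3,0)$ to both $t$ and $(2,0)$;
- between $u$ and $u'$, in both directions;
- from each configuration $(n_1,n_2,n_3)$ to $u$ and to the three points $(i,2n_i+1)$.

Every point is $o$-maximal, so the model is reduced. The formulas $\kappa_1,\kappa_2,\kappa_3$ say that $t$, $(2,0)$ and $u$, respectively, are $R_1$-accessible. Hence $\chi_i$ defines the $i$-th chain, together with $t$ when $i=1$.

Fix any assignment. Let $v_i(\varphi)$ be the least $j$ such that $\varphi$ holds at $(i,2j)$, or $\infty$ if there is none. Then $\mathsf s_i\varphi$ holds exactly at the $R_1$-predecessors of $(i,2v_i(\varphi)+1)$, and nowhere if $v_i(\varphi)=\infty$. It follows that

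$$v_i(\top)=0,\qquad v_i(\mathsf s_i\varphi)=v_i(\varphi)+1 .$$

Only configurations can satisfy both $\mathsf s_1\varphi_1$ and $\mathsf s_3\varphi_3$. A configuration satisfies $\mathsf s_i\varphi_i\wedge\neg\mathsf s_i\mathsf s_i\varphi_i$ iff its $i$-th entry is $v_i(\varphi_i)$. So $\mathrm{cf}(\varphi_1,\varphi_2,\varphi_3)$ holds iff $(v_1(\varphi_1),v_2(\varphi_2),v_3(\varphi_3))$ is a reachable configuration.

The first two conjuncts of $\gamma$ therefore hold. If $\mathrm{cf}(l)$ holds for an instruction $l\leadsto l'$, then $v_i(X)$ is finite for each variable $x_i$ in that instruction. Applying the instruction with $x_i=v_i(X)$ gives $\mathrm{cf}(l')$. Thus $\gamma$ holds under every assignment, and $G$ has no solution by Lemma 9(2). ∎

Two constants are necessary. If $\Sigma=\{o\}$, every point of a reduced model is $o$-maximal. By Lemma 1 and induction, each closed type is then forced at all points of all reduced models or at none. It suffices to try $o$ and $o\to o$ for each unknown.

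Call a rule $G/H$ *admissible over $\Sigma$* if every substitution of closed types over $\Sigma$ that makes $G$ inhabited also makes $H$ inhabited.

**Corollary 12 (Limits on translations and tactics).**

1. *There is no elementary many-one reduction from $\mathrm{Comp}_2$ to $\mathrm{Comp}_1$, and no computable one from $\mathrm{Comp}_3$ to $\mathrm{Comp}_2$.*
2. *As a function of the size of a solvable state, the size of its smallest solution has no elementary bound at two levels and no computable bound at three.*
3. *The admissible rules over $\{o,p\}$ that use three levels are not recursively enumerable.*

*Proof.* Part (1) follows from Theorems 4, 10 and 11, since a TOWER-hard problem is not elementary. For (2), a bound would allow us to enumerate candidate solutions and test each in exponential time. For (3), $o$ is uninhabited, so $G/o$ is admissible iff $G$ has no solution. ∎

## 5 Related Work

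**Contextual types.** Nanevski, Pfenning and Pientka [9] introduced the two-level theory, and Boespflug and Pientka [1] the system studied here. Mœbius [5] combines levels with type variables. To our knowledge, completion has not been studied for these systems. The non-elementary lower bounds of Statman [14] and Nguyễn [10] concern conversion of terms. They do not apply here, since our types contain no terms.

**Decidable modal unification.** In logical terms, completion is unification with parameters, the parameters being the type constants. Rybakov [12], Ghilardi [4] and Jeřábek [6] developed extension criteria for unification in intuitionistic and transitive modal logics. For classical S4 with parameters, the problem is complete for the second level of the exponential hierarchy [6]. Our certificates follow their idea of extending a model by a cluster. The additional difficulty is the order $S$ inside a cluster, which makes the choices at different points depend on one another. The representatives in Lemma 6 resolve this by producing one local rule for all clusters over $B$. The use of maximal points comes from work on implicational intuitionistic logic [3, 16].

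**Hardness in modal logic.** Wolter and Zakharyaschev [17] proved unification undecidable for the logics between K and K4 extended with a universal modality. The selection of a failing instance in Lemma 9 is their idea. The three-chain representation of machines in Theorem 11 is adapted from their proof, which builds on a construction of Chagrov [2]. We supply the passage to reflexive relations, final clusters and contextual types. Pawlowski [11] has recently proved undecidability for the non-transitive logic K itself. Forcing power sets by modal axioms, as in Theorem 10, goes back to Thomason [15].

## 6 Conclusion

Type checking is decidable for any number of levels, but completion of simply typed goals is decidable only up to two. Meta-variables raise its complexity from at most NEXPTIME to TOWER-complete, when the signature may grow. Meta²-variables make it undecidable over a fixed signature of two constants.

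A terminating procedure that infers missing statements at three levels must therefore restrict the goals or miss some solutions. Further layers for tactics cannot close this gap, since no effective sound extension derives all the admissible rules. We leave open the exact complexity at one level, and at two levels over a fixed signature.
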